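# A Tight Step-Length Barrier for Markovian Couplings of the Bubley–Dyer–Jerrum Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Bubley, Dyer and Jerrum used coupling to prove rapid mixing of a Gaussian walk for sampling from a convex body in $\mathbb R^n$. Their argument needs a polynomially small step length $r$, and they left open how much larger $r$ can be. We settle this for Markovian couplings. For $r$ between a large constant and $n^{1/5}$, and bodies of rounding ratio $O(n)$, the best Markovian coupling of their walk takes $n^{\Theta(r^2)}$ steps in the worst case. In this range the method therefore gives a polynomial bound exactly when $r$ is bounded, although the walk mixes in polynomial time whenever $r=O(\log n)$.

## 1 Introduction

Dyer, Frieze and Kannan [8] showed that a random walk can produce a nearly uniform point of a convex body in polynomial time. Their proof, like most of its successors [14, 15], rests on an isoperimetric inequality. Bubley, Dyer and Jerrum [5] found a proof by coupling instead. They run a Gaussian walk on the density $e^{-f}$, where $f$ is the gauge function of the body. A step is accepted with probability proportional to the *square root* of the density ratio, and two copies of the walk are coupled by reflection.

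For a body of rounding ratio $R$, the analysis in [5] takes steps of length $r=\Theta(1/(nR))$. That paper ends by identifying the small step as the obstacle to further progress. We show that, as far as polynomial time is concerned, $r$ can be raised to any constant and no further. For $r_0\le r\le n^{1/5}$, where $r_0$ is an absolute constant, we construct a body with $R\le 3n$ on which every Markovian coupling needs $n^{\Omega(r^2)}$ steps. We also give a Markovian coupling which needs only $n^{O(r^2)}$ steps on every body with $R\le n^2$. At $r=\ln n$, for example, the walk mixes in polynomial time, but Markovian coupling can certify only $\exp(\Theta(\ln^3 n))$.

The closest precedent is the theorem of Kumar and Ramesh [11] that Markovian coupling cannot prove rapid mixing of the Jerrum–Sinclair chain. In continuous spaces, Burdzy and Kendall [6] and Bou-Rabee, Cox and Schieven [3] give processes whose asymptotic convergence rate no Markovian coupling attains. Eberle and Majka [9] develop discrete-time reflection couplings for Metropolised chains. Papp and Sherlock [18] study couplings of random walk Metropolis in scaling limits, and emphasise the harm done when one walk accepts and the other rejects. We use that mechanism, but must show that no coupling can avoid it.

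The exponent has a simple explanation. The acceptance probabilities of the two walks may differ by a relative amount $r^2/n$, and a move made by one walk alone adds about $r^2$ to the squared distance. Reflection supplies variance of order only $r^2/n$ per move. The distance then resembles that of a Brownian motion from the origin in dimension $\Theta(r^2)$.

The difficulty is that a coupling has $n$ degrees of freedom with which to equalise two numbers, while convexity pulls the walks together. We divide space into the Voronoi cells of a lattice and give each cell its own pattern of acceptance probabilities. Walks in different cells cannot keep these probabilities equal. Walks whose distance lies in a polynomially wide range cannot stay in the same cell, yet feel almost no attraction.

These results concern a method of proof, and we claim no faster sampling algorithm. Constants are chosen for convenience and are very large.

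Section 2 defines the walk, states the two theorems and collects some tools. Section 3 proves the lower bound and section 4 the upper bound. Section 5 lists what remains open.

## 2 Background and preliminaries

Throughout, $n$ is sufficiently large, $1\le r\le n^{1/5}$, $\sigma=r/\sqrt n$ and $0<m\le 1/e$. The letters $c,C$ denote positive absolute constants which may change from line to line. Asymptotic estimates are uniform in $r$, $m$, the starting points and the coupling.

### 2.1 The random walk

Let $B$ be the unit ball, and let $K$ be a convex body with $B\subseteq K\subseteq RB$. Its gauge function $f$ is convex and 1-Lipschitz, and $f(x)\ge\|x\|/R$. Let $\pi$ be the probability measure with density proportional to $e^{-f}$. Under $\pi$, the value of $f$ has the Gamma distribution of shape $n$, so $\pi(f>3n/2)\le e^{-cn}$. A sample from $\pi$ yields a uniform point of $K$ [5].

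Let $q(x,\cdot)$ be the density of $N(x,\sigma^2I)$. The walk *moves* from $x$ to $y$ with density
$$m\,q(x,y)\,e^{(f(x)-f(y))/2},\tag{1}$$
and otherwise stays at $x$. It is reversible with respect to $\pi$. The choice in [5, section 2.5] is $m=e^{-c_*r}$ for a constant $c_*\ge1$. We leave $m$ free, to show that the lower bound is not caused by this laziness.

Let $U$ be standard Normal in $\mathbb R^n$. Put $\Delta_x=f(x+\sigma U)-f(x)$ and $\mu(x)=\mathbf E\Delta_x$, so that $0\le\mu\le r$. Jensen's inequality and Gaussian concentration [4] give
$$e^{-z\mu(x)}\le \mathbf Ee^{-z\Delta_x}\le e^{-z\mu(x)+z^2\sigma^2/2}\qquad(z\in\mathbb R).\tag{2}$$
Hence the probability $a(x)=m\mathbf Ee^{-\Delta_x/2}$ of moving satisfies
$$me^{-\mu(x)/2}\le a(x)\le me^{-\mu(x)/2+\sigma^2/8}<\tfrac12.\tag{3}$$

Let $\xi$ be the displacement from $x$, given that the walk moves. By (2), its density relative to the law of $\sigma U$ has second moment at most $e^{\sigma^2/2}$. By Cauchy–Schwarz, for any $\psi\ge0$,
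$$\mathrm{d_{TV}}(\xi,\sigma U)\le\sigma,\qquad \mathbf E\psi(\xi)\le2\big(\mathbf E\psi(\sigma U)^2\big)^{1/2}.\tag{4}$$
Integration by parts gives
$$\mathbf E\xi=-\tfrac12\sigma^2\,\mathbf E\nabla f(x+\xi).\tag{5}$$

### 2.2 Markovian couplings

We call a coupling $(X_t,Y_t)$ *Markovian* if both walks are adapted to a filtration $(\mathcal F_t)$ and, given $\mathcal F_t$, each takes its next step according to (1). The joint law of the two steps may depend on the entire past.

**Theorem 1** *There are absolute constants $c,r_0>0$ such that, for large $n$ and $r_0\le r\le n^{1/5}$, some convex body with $B\subseteq K\subseteq3nB$ has the following property. For each $0<m\le1/e$ there is a set $\mathcal W$ with $\pi(\mathcal W)=1-o(1)$ such that every Markovian coupling with $X_0=x\in\mathcal W$ and $Y_0\sim\pi$ satisfies*
$$\mathbf P\big(\|X_t-Y_t\|\le\sqrt n\ \text{ for some }t\le n^{cr^2}/m\big)=o(1).$$
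*On this body the walk mixes in $n^{O(1)}/m$ steps from every $x$ with $\|x\|\le n^4$.*

**Theorem 2** *Let $n$ be large, $1\le r\le n^{1/5}$, $0<m\le 1/e$ and $B\subseteq K\subseteq n^2B$. There is a Markovian coupling under which, for $X_0=x$ with $\|x\|\le n^4$ and $Y_0\sim\pi$, the walks meet within $n^{Cr^2}/m$ steps with probability at least $\frac12$.*

For $m=e^{-c_*r}$, both bounds have the form $n^{\Theta(r^2)}$. The coupling in [5] correlates blocks of steps, but only after the walks are within distance $o(1)$. Theorem 1 applies to any coupling that is Markovian until the distance first falls to $\sqrt n$, so it covers this device.

We will need one simple observation. If two kernels differ by at most $\eta$ in variation distance at each point, then a Markovian coupling of one yields a Markovian coupling of the other, agreeing with it for $t$ steps except with probability $2t\eta$. To see this, correct each step when necessary using fresh randomness, and run the walks independently after the first correction.

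In [5], rule (1) is altered for unusually long steps, and $f$ is altered far from the origin. These changes affect $\pi$, and the kernel on $\{f\le3n/2\}$, by at most $e^{-cn}$. For $m=e^{-c_*r}$ our time horizon is $e^{o(n)}$, so the observation extends the lower bound to the altered walk.

### 2.3 Technical results

The first lemma is a routine conductance estimate.

**Lemma 1** *Let $R\le n^2$, $\|X_0\|\le n^4$ and $\bar\mu=\sup\mu\le r$. After $e^{\bar\mu}n^C/m$ steps, the walk is within variation distance $\frac1{10}$ of $\pi$.*

**Proof:** By (3) and (4), the transition laws from points at distance at most $\sigma$ have common mass at least $\frac12me^{-\bar\mu/2}$. For a log-concave measure and any partition $S_1,S_2,S_3$ of $\mathbb R^n$, we have [15]
$$\pi(S_3)\ge \frac{c\,\mathrm{dist}(S_1,S_2)}{\mathbf E_\pi\|X-\mathbf E_\pi X\|}\,\pi(S_1)\pi(S_2).$$
The denominator here is at most $2nR$. For $m=1/e$, the usual argument [14] therefore gives conductance at least $ce^{-\bar\mu/2}\sigma/(nR)$. The spectral gap is proportional to $m$, so by Cheeger's inequality it is at least $me^{-\bar\mu}n^{-C}$ for every $m$. The spectrum is nonnegative because $a<\frac12$.

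The first move occurs within $Ce^{\bar\mu/2}/m$ steps with probability at least $\frac{19}{20}$. Its destination is independent of its time, and has density at most $\exp(n^C)$ relative to $\pi$. The result follows. □

The next lemma provides the cells. The Poincaré inequality on a torus with a dense dual lattice was used for a different purpose by Khot and Naor [10].

**Lemma 2** *For large $d$ and any $h>0$, there is a lattice $\Lambda\subset\mathbb R^d$ with minimum distance at least $ch\sqrt d$, covering radius at most $Ch\sqrt d$, and the following properties. Here $W$ is uniform in the Voronoi cell $V$ of the origin.*

*(i) $\mathbf P(\mathrm{dist}(W,\partial V)\le t)\le Ct\sqrt d/h$ for all $t>0$.*

*(ii) $\mathbf E(\theta\cdot W)^2\le Ch^2$ for every unit vector $\theta$.*

*(iii) If $t\ge Ch$, then any $N(z,t^2I)$, reduced modulo $\Lambda$, is within variation distance $2^{-d}$ of uniform.*

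**Proof:** By the Conway–Thompson theorem [17, Chapter II, Theorem 9.5], there is a self-dual lattice in $\mathbb R^d$ with minimum distance at least $c\sqrt d$. Scale it by $h$. The dual lattice $\Lambda^*$ then has minimum distance $\lambda^*\ge c\sqrt d/h$. Banaszczyk's transference theorem [2] bounds the covering radius of $\Lambda$ by $Cd/\lambda^*$.

We have $V\supseteq\rho B$ with $\rho=ch\sqrt d$. Thus $(1-t/\rho)V+tB\subseteq V$ for $t\le\rho$, which gives (i).

Let $\phi(v)=\frac12\mathrm{dist}(v,\Lambda)^2$. The Poincaré inequality on $\mathbb R^d/\Lambda$ gives
$$\mathrm{Var}\,\phi(W)\le C(\lambda^*)^{-2}\,\mathbf E\|W\|^2\le Ch^4.$$
Also $\phi(W\pm h\theta)\le\phi(W)\pm h\,\theta\cdot W+h^2/2$, so
$$h|\theta\cdot W|\le h^2/2+\max_\pm|\phi(W\pm h\theta)-\phi(W)|.$$
Both $W\pm h\theta$ are uniform modulo $\Lambda$, and (ii) follows.

By packing, $\Lambda^*$ has at most $(2i+3)^d$ vectors of length at most $(i+1)\lambda^*$. The absolute values of the nonconstant Fourier coefficients in (iii) therefore sum to at most $\sum_{i\ge1}(2i+3)^de^{-cdi^2t^2/h^2}\le2^{-d}$. □

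The last two lemmas are needed only in section 4. The first applies the reflection coupling of Lindvall and Rogers [12] to the diffusion usually named after Föllmer.

**Lemma 3** *Moves from $x$ and $y$ can be coupled, together with a standard real Brownian motion $W$, so that the distance between their destinations is at most the value at time $\sigma^2$ of $\|x-y\|+2W$, stopped at zero.*

**Proof:** Let $\psi_t(z)=\mathbf E\exp(-\frac12f(z+\sqrt{\sigma^2-t}\,U))$. By Doob's transform, Brownian motion from $x$ with drift $\nabla\ln\psi_t$ has the law of $x+\xi$ at time $\sigma^2$. The drift is bounded, and smooth for $t<\sigma^2$. By Prékopa's theorem, $\ln\psi_t$ is concave.

Couple the diffusions from $x$ and $y$ by reflection until they meet, and identically afterwards. Before meeting, their distance has martingale part $2W$ and, by concavity, nonpositive drift. □

The second uses time reversal, in the manner of Lyons and Zheng [16]. Put $\lambda=\sqrt{\ln n}$. Let $\mu^*(x)=\mu(x)$ if $\mu(x)\le1/\lambda$, and $\mu^*(x)=0$ otherwise.

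**Lemma 4** *We have $\pi(\mu>1/\lambda)\le e^{-\sqrt n}$. If $X_0\sim\pi$, $1\le z\le\lambda$ and $L>0$, then*
$$\mathbf P\Big(m\sum_{i<t}\mu^*(X_i)>18zm\sigma^2t+6L/z\Big)\le e^{-L}.$$

**Proof:** For any $b>0$, Jensen's inequality, the symmetry of $q$ and (2) give
$$\mathbf E_\pi e^{b\mu(X)}\le\mathbf E_\pi e^{b\Delta_X}=\mathbf E_\pi e^{-(b+1)\Delta_X}\le e^{(b+1)^2\sigma^2/2}.$$
Markov's inequality with $b+1=1/(\lambda\sigma^2)$ proves the first claim.

By (2) again,
$$\begin{aligned}\mathbf E_xe^{-z(f(X_1)-f(x))}&=1+m\big(\mathbf Ee^{-(z+1/2)\Delta_x}-\mathbf Ee^{-\Delta_x/2}\big)\\&\le1+me^{-\mu(x)/2}\big(e^{-z\mu(x)+2z^2\sigma^2}-1\big)\\&\le\exp\big(3z^2m\sigma^2-zm\mu^*(x)/3\big).\end{aligned}$$
Write $\Sigma=m\sum_{i<t}\mu^*(X_i)$ and $F=f(X_t)-f(X_0)$. Iterating gives $\mathbf Ee^{z\Sigma/3-zF}\le e^{3z^2m\sigma^2t}$. By reversibility $\mathbf Ee^{zF}=\mathbf Ee^{-zF}$, which obeys the same bound since $\Sigma\ge0$. Cauchy–Schwarz now gives that bound for $\mathbf Ee^{z\Sigma/6}$, and Markov's inequality completes the proof. □

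## 3 The lower bound

We construct the body in 3.1 and study a single walk in 3.2. In 3.3 we show that walks in different cells come to have different probabilities of moving. In 3.4 we deduce that they stay apart.

### 3.1 The body

Put $\omega=n^{1/1000}$, so that $r\le\omega^{200}$ and $\sigma\le\omega^{-300}$. Let $k=4001$, $A=200k$, $d=n-k-1$, and
$$\ell=\omega\sigma,\qquad h=\omega^{17}r\sqrt n,\qquad\gamma=\omega^4/\sqrt n,\qquad\kappa=\gamma^2/n,\qquad\zeta=\omega^{24}\sigma.$$
Note that
$$\kappa h^2n=n\zeta^2/\omega^6,\qquad\kappa h\sqrt n=\gamma\zeta/\omega^3.\tag{6}$$
An event is *negligible* if its probability is $O(e^{-c\omega^2r^2})$. A union of $n^{O(r^2)}$ negligible events is negligible.

Write $x=(s,u,v)\in\mathbb R\times\mathbb R^k\times\mathbb R^d$, and set
$$\tau=s/n^2,\qquad\varrho=\gamma\|v\|/n,\qquad\bar u=u/\tau,\qquad\bar v=v/\tau.$$
The cells will lie in $\bar v$-space and the patterns in $\bar u$-space. The coordinate $s$ makes the function homogeneous. Take $\Lambda$ from Lemma 2 and let $\Lambda_0=\{p\in\Lambda:\|p\|\le2n/\gamma\}$. By packing, $|\Lambda_0|\le n^n$.

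**Colours.** We encode each $p\in\Lambda_0$ as a colouring of $\mathbb R^k$ with boundedly many colours. The encoding uses repeated polynomial evaluation, as in Linial's colour reduction [13].

Let $b_0$ be a large constant power of 2, fixed in Lemma 8, and put $b_j=b_{j-1}^2$. Let $J$ be the largest index with $b_J\le\omega$, so $b_J>\sqrt\omega$. A *$j$-cube* is a cube of the grid $L_j\mathbb Z^k$, where $L_j=b_j^4\ell$. These grids are nested. Identify $(\mathbb Z/b_j\mathbb Z)^k$, as a set, with the field $\mathbb F_j$ of order $b_j^k$, and let
$$\alpha_j(u)=\lfloor u/L_j\rfloor\bmod b_j\in\mathbb F_j.$$

Let $\mathcal C_j$ be the set of polynomials over $\mathbb F_j$ of degree less than $b_j^{k-1}$. Distinct members agree on at most a fraction $1/b_j$ of $\mathbb F_j$. Since $|\mathcal C_J|\ge2^{n^2}$ and $|\mathcal C_{j-1}|\ge|\mathbb F_j|^2$, we may fix injections and regard $\Lambda_0\subseteq\mathcal C_J$ and $\mathbb F_j^2\subseteq\mathcal C_{j-1}$.

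Define the *$j$-colour* $P_j(p,u)\in\mathcal C_j$ by $P_J(p,u)=p$ and
$$P_{j-1}(p,u)=\big(\alpha_j(u),P(\alpha_j(u))\big),\qquad\text{where }P=P_j(p,u).$$
Then $P_{j-1}(p,\cdot)$ is constant on $j$-cubes. Identify $\mathcal C_0$ with $\{1,\dots,|\mathcal C_0|\}$, a set of constant size.

**Patterns.** Let $\varphi$ be a $C^1$ function of period 2 with $\varphi''=(-1)^i$ on $(i,i+1)$. Choose a smooth $\chi:\mathbb R^k\to[0,1]$ whose derivatives of order $i\le2$ are $O(\ell^{-i})$, such that:

- $\chi=0$ near the boundaries of the 1-cubes, and when $\|u\|\ge A+2$;
- $\chi=1$ when $\|u\|\le A+1$ and $u$ is at distance at least $\ell$ from those boundaries.

Writing $u^{(1)}$ for the first coordinate of $u$, put
$$g(u)=\tfrac12\sqrt{1+\|u\|^2},\qquad g_p(u)=g(u)+\varepsilon\ell^2P_0(p,u)\,\chi(u)\,\varphi(u^{(1)}/\ell).$$
The added term is $O(\ell^2)$. Its gradient is $O(\ell)$ and is $C\varepsilon$-Lipschitz. Since $g$ is strongly convex on $(A+2)B$, we may fix a constant $\varepsilon>0$, depending on $b_0$, so that every $g_p$ is convex.

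Let $G_p(\tau,u)=\tau g_p(u/\tau)$ for $\tau>0$, and $G_p(\tau,u)=\frac12\sqrt{\tau^2+\|u\|^2}$ otherwise. This function is convex on $\tau>0$, and equals a norm outside the cone $\|u\|\le(A+2)\tau$. It is thus convex on every line missing the origin and, by continuity, everywhere.

Finally define
$$f(x)=\max_{p\in\Lambda_0}\Big\{\kappa\,p\cdot v+\tfrac12\tau\big(n-\kappa\|p\|^2\big)+G_p(\tau,u)\Big\},\qquad K=\{f\le1\}.\tag{7}$$
For $\tau>0$, the expression in braces is
$$\tau\Big(\tfrac12n+\tfrac12\kappa\|\bar v\|^2-\tfrac12\kappa\|\bar v-p\|^2+g_p(\bar u)\Big).\tag{8}$$
We will work in the regions
$$\mathcal G=\{|\varrho-1|+|\tau-1|\le\zeta,\ \|u\|\le n\},\qquad\mathcal G^+=\{|\varrho-1|+|\tau-1|\le2\zeta\}.$$

**Lemma 5** *$K$ is a convex body with gauge function $f$, and $B\subseteq K\subseteq3nB$. Under $\pi$, the complement of $\mathcal G$ is negligible, as is the event $\theta\cdot v\ge\|v\|/2$ for any fixed unit vector $\theta$.*

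**Proof:** The function $f$ is convex and positively homogeneous. Almost everywhere,
$$|\partial_sf|\le C/n,\qquad\|\nabla_uf\|\le\tfrac12+o(1),\qquad\|\nabla_vf\|\le2\gamma.\tag{9}$$
Hence $f(x)\le\|x\|$.

For $0\le b\le\frac32$, let $p_0$ have length $bn/\gamma$ and the direction of $v$. By the covering radius bound, some $p\in\Lambda_0$ satisfies $\|p-p_0\|\le Ch\sqrt n$ and $(p-p_0)\cdot(v-\tau p_0)\ge0$. Substituting it in (7) and using (6), we get
$$f\ge n\Psi+\tfrac12\|u\|-C|\tau|n\zeta^2/\omega^6,\qquad\Psi=\max_{0\le b\le3/2}\big\{b\varrho+\tfrac12\tau(1-b^2)\big\}.$$
Taking $b=0,1,\frac32$ shows that $\Psi\ge\max\{\varrho,|\tau|/2\}$. It follows that $\|x\|\le3nf(x)$.

The function $\Theta=\Psi-1-\ln\varrho$ is convex in $(\varrho,\tau)$. Near $(1,1)$ it equals $(\varrho-\tau)^2/(2\tau)+\varrho-1-\ln\varrho$. Thus $\Theta\ge c\min\{z,z^2\}$ everywhere, where $z=|\varrho-1|+|\tau-1|$.

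Use coordinates $(\tau,\varrho,u,v/\|v\|)$, with the uniform probability measure on the last. Then $\pi$ has density proportional to $\varrho^{d-1}e^{-f}$. By (8), the region $z\le1/n$, $\|u\|\le1$ contributes at least $cn^{-2}e^{-n}$ to its integral. So the normalised density is at most
$$Cn^2\exp\Big(-cn\min\{z,z^2\}-\tfrac12\|u\|+C(1+z)n\zeta^2/\omega^6\Big).$$
The region $z>\zeta$ therefore has measure at most $e^{-cn\zeta^2}$, and $n\zeta^2=\omega^{48}r^2$. Within $z\le\zeta$, both the region $\|u\|>n$ and the spherical cap have measure at most $e^{-cn}$. □

By (9), $\mu=O(\omega^4\sigma)$ everywhere. Lemma 1 now gives the mixing assertion of Theorem 1, and (3) gives
$$a(x)=m\big(1+O(\omega^4\sigma)\big)\qquad(x\in\mathbb R^n).\tag{10}$$

Within distance $n$ of $\mathcal G^+$, the map $x\mapsto\bar v$ is 2-Lipschitz, and the lattice point nearest $\bar v$ lies in $\Lambda_0$. By (8), any maximising $p$ is then within $Ch\sqrt n$ of $\bar v$. Using (6), we have almost everywhere in this region
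$$\nabla_vf=\kappa v+O(\gamma\zeta),\qquad\nabla_uf=\nabla g(\bar u)+O(\ell).\tag{11}$$

### 3.2 The behaviour of one walk

Write $X_t=(s_t,u_t,v_t)$. An *epoch* consists of $T=\lceil\omega^2h^2/(m\sigma^2)\rceil$ steps. Put $S=m\sigma^2T$, so that $\sqrt S\sim\omega h=\omega^{18}r\sqrt n$.

**Lemma 6** *Let $X_0\in\mathcal G$, and let $N_t$ be the martingale part of $v_t-v_0$. For every unit vector $\theta$ and $z\ge0$,*
$$\mathbf P\Big(\max_{t\le2T}|\theta\cdot N_t|>z\sqrt S\Big)\le2e^{-c\min\{z^2,nz\}}.\tag{12}$$
*Outside a negligible event, for all $t\le2T$ we have $X_t\in\mathcal G^+$, $\kappa\|v_t-v_0\|\le\gamma\zeta$, and*
$$\bar v_t=\big(1-\tfrac12\kappa m\sigma^2t\big)\bar v_0+N_t/\tau_0+O(\omega^{64}r^3).\tag{13}$$
*With probability $1-o(1)$, also $\|\bar v_t-v_t/\tau_0\|=O(\omega^{15}r)$ for all $t\le 2T$.*

**Proof:** By (4), the martingale increments of $X_t$ in any fixed direction have conditional $j$th absolute moment at most $m(C\sigma)^jj!$. Since $\sqrt S/\sigma\ge n$, Bernstein's inequality for martingales gives (12), and the same bound for the martingale part of $s_t$.

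Apply (12) with $z=C\sqrt n$ to a $\frac12$-net of the sphere. This gives $\max\|N_t\|\le C\sqrt{nS}$, except with probability $e^{-n}$. By (5) and (9), the total drifts of $v_t$ and $s_t$ are $O(S\gamma)$ and $O(S/n)$. So, outside a negligible event,
$$\|v_t-v_0\|=O(\omega^{18}rn)=o(\zeta n/\gamma),\qquad|s_t-s_0|=O(\omega r\sqrt S).$$
These imply that $X_t\in\mathcal G^+$ and $\kappa\|v_t-v_0\|\le\gamma\zeta$.

By (5), (10) and (11), the drift of $v_t$ in each step is then $-\frac12m\sigma^2(\kappa v_0+O(\gamma\zeta))$. The errors sum to $O(S\gamma\zeta)=O(\omega^{64}r^3)$.

Finally, $|s_t-s_0|=O(z\sqrt S)$ implies $\|\bar v_t-v_t/\tau_0\|=O(z\omega^{14}r)$. Taking $z=\omega r$ proves (13), and taking $z=\omega$ proves the last claim. □

Call $x\in\mathcal G^+$ *deep* if $\|\bar u\|\le A$ and $\bar v$ is at distance at least $\omega^{16}r$ from the boundary of its Voronoi cell. Write $p(x)$ for the centre of that cell.

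**Lemma 7** *Let $X_0\in\mathcal G$, let $\theta$ be a unit vector, and let $t$ be uniform on $\{0,\dots,T-1\}$, independently of the walk. With probability at least $0.9$, the point $X_t$ is deep and $|\theta\cdot(\bar v_t-p(X_t))|\le\sqrt S$.*

**Proof:** The function $\psi(u)=\sqrt{A^2+\|u\|^2}$ has Hessian at most $I/A$. By (4), (5) and (11), its expected change in a step from $x\in\mathcal G^+$ is at most
$$m\sigma^2\big(-\tfrac12\nabla\psi(u)\cdot\nabla g(\bar u)+2k/A+o(1)\big).$$
From any other point it is $O(m\sigma^2)$. The inner product is nonnegative, and is at least $\frac14$ when $\|\bar u\|>A$. Sum over the epoch, using $\psi\ge0$ and $\psi(u_0)=o(S)$. This gives
$$\mathbf P(\|\bar u_t\|>A)\le16k/A+o(1)=0.08+o(1).$$

Next let $Z_j$ be the $v$-coordinate after $j$ moves, for $j\le j_*=\lfloor mT\rfloor$. Outside a negligible event these moves occur within $2T$ steps, so Lemma 6 applies to them. Condition on the past and on the $(s,u)$-part of a move. The density of its $v$-part relative to $N(-\frac12\sigma^2\kappa v_0,\sigma^2I)$ has logarithmic gradient $-\frac12(\nabla_vf-\kappa v_0)$. By the Gaussian logarithmic Sobolev inequality [4], its relative entropy is at most $\frac18\sigma^2\mathbf E\|\nabla_vf-\kappa v_0\|^2$.

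Now use the chain rule and convexity of relative entropy, together with (9), (11) and Lemma 6. The entropy of $(Z_j)_{j\le j_*}$ relative to the walk with independent increments of this Gaussian law is
$$O(S\gamma^2\zeta^2)=O(\omega^{92}r^4/n)=o(1).$$
By Pinsker's inequality and Lemma 2(iii), $Z_j/\tau_0$ is within $o(1)$ of uniform modulo $\Lambda$ for every $j$ with $j_*/\omega\le j\le j_*$.

For a $\Lambda$-periodic set $E$, the expected number of moves in the epoch made from points with $v/\tau_0\in E$ is $\sum_{i<T}\mathbf E[a(X_i)\mathbf 1_E(v_i/\tau_0)]$. By (10), $a=(1+o(1))m$, and the total number of moves differs from $j_*$ by $o(j_*)$ in mean. Hence $v_t/\tau_0$ is also within $o(1)$ of uniform modulo $\Lambda$.

By Lemma 2(i) and (ii), with probability $1-o(1)$ this point is at distance at least $2\omega^{16}r$ from the boundary of its cell, and its offset from the centre has $\theta$-component at most $\frac12\sqrt S$ in absolute value. The last claim of Lemma 6 transfers these facts to $\bar v_t$. □

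### 3.3 Telling the cells apart

Write $Y_t=(s'_t,u'_t,v'_t)$. Call a time $t$ *unbalanced* if
$$|a(X_t)-a(Y_t)|\ge\varepsilon m\sigma^2/5.$$
Let $T_j=\lceil b_j^{12}\omega^2/m\rceil$ and $T'=\sum_{j=0}^JT_j$. Then $T'=O(\omega^{14}/m)=o(T)$.

**Lemma 8** *Suppose $X_0,Y_0$ are deep and $p(X_0)\ne p(Y_0)$. Under any Markovian coupling, time $T'$ is unbalanced with probability at least $\frac13$.*

**Proof:** Put $p=p(X_0)$ and $p'=p(Y_0)$. A *free* walk moves with probability $m$, with displacement $\sigma U$. By (4), (10) and the observation in 2.2, we may replace the pair by a Markovian coupling of free walks, at a cost of $O(T'm\omega^4\sigma)=o(1)$ in probability.

With probability $1-o(1)$, each path has total length at most $\omega^{15}r$, and its $(s,u)$-projection has length at most $\omega^{15}\sigma$. In that case $\bar u_t=\bar u_0+o(1)$, and $\bar u_t$ is within $o(\sigma)$ of $\tilde u_t=u_t/\tau_0$. The same holds for $\tilde u'_t=u'_t/\tau'_0$.

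*The colours differ.* Divide time into phases $J,J-1,\dots,0$, in that order, with phase $j$ lasting $T_j$ steps. Implied constants in this part of the proof do not depend on $b_0$.

Given the past, the increment of $\tilde u$ in phase $j$ is a mixture of spherical Gaussians. Their standard deviation is at least $\frac12b_j^6\ell$, except with probability $O(1/b_j)$. So the endpoint is conditionally within $O(1/b_j)$ of uniform modulo $b_jL_j\mathbb Z^k$. For $j\ge1$, the largest displacement in the later phases is independent of this endpoint, and has mean $O(b_{j-1}^6\ell)=O(L_j/b_j)$. The same statements hold for $\tilde u'$.

Consequently, for $1\le j\le J$, each of the following fails with probability $O(1/b_j)$.

- $(\mathrm a_j)$ From the end of phase $j$ onwards, each of $\tilde u,\tilde u'$ stays in a single $j$-cube, at distance at least $2\ell$ from its boundary.
- $(\mathrm b_j)$ If $P_j(p,\tilde u)$ and $P_j(p',\tilde u')$ differ at the start of phase $j$, then the value of $\alpha_j(\tilde u)$ at its end is not a root of their difference.

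All these events hold together with probability $1-O(1/b_0)$. Assume that they do.

The $J$-colours differ, since $p\ne p'$. Suppose the $j$-colours differ at the start of phase $j\ge1$. They do not change afterwards, by $(\mathrm a_{j+1})$ if $j<J$ and trivially if $j=J$. At the end of the phase, either $\alpha_j(\tilde u)\ne\alpha_j(\tilde u')$, or by $(\mathrm b_j)$ the two polynomials differ at this common argument. In both cases the $(j-1)$-colours differ. Thus the walks have distinct, constant 0-colours $i,i'$ throughout phase 0.

*The colours affect the probability of moving.* Except with probability $O(1/b_0)+o(1)$, the first coordinates of $\tilde u_{T'}$ and $\tilde u'_{T'}$ are at distance at least $\sqrt\omega\,\sigma$ from $\ell\mathbb Z$. Assume this too, and let $x=X_{T'}$.

Within distance $2r$ of $x$, the point $\bar v$ lies in the cell of $p$, at distance at least $\frac12\omega^{16}r$ from its boundary. So, for every other $p''\in\Lambda$,
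$$\kappa\big(\|\bar v-p''\|^2-\|\bar v-p\|^2\big)\ge c\kappa h\sqrt n\,\omega^{16}r=c\,\omega^{41}\sigma^2\gg\ell^2.$$
By (8), $p$ attains the maximum in (7) throughout this ball. Moreover, $g_p-g$ is a quadratic with Laplacian $\pm\varepsilon i$ within distance $\frac12\sqrt\omega\,\sigma$ of $\bar u$. Write $U=(U_s,U_u,U_v)$. Outside an event of probability $n^{-10}$,
$$\Delta_x=\sigma\nabla f(x)\cdot U+\frac{\sigma^2}{2\tau}U_u^{\mathsf T}\nabla^2g_p(\bar u)U_u+O\big(\sigma^3\|U_u\|^3+\sigma|U_s|/n^2\big).$$
By (2) and Cauchy–Schwarz, the exceptional event contributes $o(\sigma^2)$ to $\mathbf Ee^{-\Delta_x/2}$. Expanding the exponential and using (9), we obtain
$$a(X_{T'})/m=1+\sigma^2\big(z\mp\varepsilon i/4+o(1)\big),$$
where $z=\frac18\|\nabla g(\bar u_0)\|^2-\frac14\mathrm{tr}\,\nabla^2g(\bar u_0)$. The corresponding formula holds for $Y_{T'}$, with $z'$ and $i'$.

Since $i,i'$ are distinct positive integers, one of the two numbers $z\pm\varepsilon i/4$ is at distance at least $\varepsilon/4$ from both of $z'\pm\varepsilon i'/4$. Such a sign can be chosen at the start of phase 0. The sign that occurs is determined by $\tilde u^{(1)}_{T'}$ modulo $2\ell$, so it is the chosen one with conditional probability $\frac12-O(1/b_0)$.

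Time $T'$ is therefore unbalanced with probability at least $\frac12-O(1/b_0)-o(1)$. Fix $b_0$ so that this exceeds $\frac13$. □

### 3.4 Keeping the walks apart

Let $\delta_t=\bar v_t-\bar v'_t$ and $D_t=\|\delta_t\|$. Put
$$D_-=\omega^2r^2\sqrt S,\qquad D_+=\omega^{20}D_-.$$
Consider an epoch with $X_0,Y_0\in\mathcal G$ and $D=D_0\ge D_-$. Let $\theta=\delta_0/D$ and $M_t=N_t/\tau_0-N'_t/\tau'_0$. Since the coupling is Markovian, $M_t$ is a martingale.

By Lemma 6 and $\kappa S=O(\omega^{44}\sigma^2)$, there is an event $\mathcal E$, with negligible complement, on which both walks stay in $\mathcal G^+$ and, for all $t\le T$,
$$\|\delta_t-\delta_0-M_t\|=O(\omega^{64}r^3+\omega^{44}\sigma^2D),\qquad|\theta\cdot M_t|\le\omega r\sqrt S.\tag{14}$$
Both bounds are $o(D)$, so $\theta\cdot\delta_t\ge D/2$ on $\mathcal E$.

**Lemma 9** *There is an absolute constant $c_1>0$ such that, if $r$ exceeds a sufficiently large constant, then $\mathbf P(\|M_T\|^2\ge c_1r^2S)\ge\frac1{32}$.*

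**Proof:** Take $t$ uniform in the epoch. By Lemma 7, with probability at least $0.8-o(1)$ both walks are deep and
$$\theta\cdot\big(p(X_t)-p(Y_t)\big)\ge D/2-2\sqrt S>0.$$
By Lemma 8 and $T'=o(T)$, the expected fraction of unbalanced times is at least $\frac14$. So with probability at least $\frac18$, this fraction is at least $\frac18$.

At an unbalanced time, exactly one walk moves with conditional probability at least $\varepsilon m\sigma^2/5$. By (4), a move with $v$-part shorter than $r/2$ has probability at most $me^{-cn}$. The drift of either walk is $O(m\sigma^2)$. Hence, at such times,
$$\mathbf E\big(\|M_{t+1}-M_t\|^2\mid\mathcal F_t\big)\ge c_2m\sigma^2r^2$$
for an absolute constant $c_2>0$.

Put $c_1=c_2/2000$. Let $t_*$ be the first $t\le T$ with $\|M_t\|^2\ge4c_1r^2S$, or $T$ if there is none. If this level were reached with probability less than $\frac1{16}$, summing conditional variances would give $\mathbf E\|M_{t_*}\|^2\ge c_2r^2S/128$. But bounding the last increment by the largest one, and using (4), gives
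$$\mathbf E\|M_{t_*}\|^2\le8c_1r^2S+2\Big(\sum_{t<T}\mathbf E\|M_{t+1}-M_t\|^4\Big)^{1/2}\le8c_1r^2S+Cr^2\sqrt{mT}.$$
Since $\sqrt{mT}=o(S)$, this is a contradiction. So the level is reached with probability at least $\frac1{16}$.

Given $\mathcal F_{t_*}$, the component of $M_T-M_{t_*}$ along $M_{t_*}$ has variance $O(S)$. If $r$ is large enough, its absolute value is at most $r\sqrt{c_1S}$ with probability at least $\frac12$. □

**Proof of Theorem 1:** Let $\beta=c_3r^2$, where $c_3\le1$ is a small constant. Choose $r_0$ so that $\beta\ge1$ and Lemma 9 applies. Define
$$\Phi(D)=\min\{1,(D_-/D)^{2\beta}\}.$$

First suppose $D_-\le D\le D_+$. The first bound in (14) is then $O(\omega^{64}r^3)$, and
$$\frac{\omega^{64}r^3D_+}{r^2S}=O\Big(\frac{\omega^{68}r^2}{\sqrt n}\Big)=o(1).$$
Let $\mathcal I$ be the indicator of the event in Lemma 9. We have $\|\delta_0+M_T\|^2\ge D^2+2D\,\theta\cdot M_T+c_1\mathcal Ir^2S$, and on $\mathcal E$ the right side is $(1+o(1))D^2$. It follows that, on $\mathcal E$,
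$$D_T^2\ge D^2(1+\Xi),\qquad\Xi=\frac{2\,\theta\cdot M_T}{D}+c_1\big(\mathcal I-\tfrac1{64}\big)\frac{r^2S}{D^2}.$$
On $\mathcal E$ we also have $|\Xi|\le\frac12$, so Taylor's theorem gives
$$(1+\Xi)^{-\beta}\le1-\beta\Xi+4\beta^2\Xi^2e^{2\beta|\Xi|}.$$
The right side is positive for every real $\Xi$, so we may bound its integral over $\mathcal E$ by its full expectation.

Lemma 9 gives $\mathbf E\Xi\ge c_1r^2S/(64D^2)$. Since $r^2\sqrt S/D=o(1)$, (12) gives $\mathbf E\,\Xi^2e^{2\beta|\Xi|}\le CS/D^2$. Thus, for small enough $c_3$,
$$\mathbf E\big[(D/D_T)^{2\beta}\mathbf 1_{\mathcal E}\big]\le1-\frac{\beta S}{D^2}\Big(\frac{c_1r^2}{64}-C\beta\Big)\le1.$$

If instead $D>D_+$, then on $\mathcal E$ we have $\Phi(D_T)\le\Phi(D_+/2)\le n^{-\beta/30}$. In both cases,
$$\mathbf E\Phi(D_T)\le\Phi(D_0)+2n^{-\beta/30}.\tag{15}$$

Now run $\lceil n^{\beta/60}\rceil$ epochs. Let $\mathcal W$ be the set of points from which the walk is in $\mathcal G$ at the start of all these epochs with probability at least $1-1/n$. By stationarity and Lemma 5, $\pi(\mathcal W)=1-o(1)$, and $Y$ is in $\mathcal G$ at all these times with probability $1-o(1)$.

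Let $X_0\in\mathcal W$. Since $\|\bar v_0\|\sim n/\gamma\gg D_+$, the cap estimate of Lemma 5 shows that the event $D_0\le D_+$ is negligible. Hence $\mathbf E\Phi(D_0)\le2n^{-\beta/30}$.

Stop at the first epoch which begins with $D_t<D_-$ or with a walk outside $\mathcal G$. Summing (15), the probability of stopping with $D_t<D_-$ is $O(n^{-\beta/60})$. So with probability $1-o(1)$ we never stop, and $\mathcal E$ holds in every epoch. In that case
$$\|X_t-Y_t\|\ge D_t/2\ge D_-/4>\sqrt n$$
throughout. As $T\ge1/m$, the theorem holds with $c=c_3/60$. □

## 4 The upper bound

We now prove Theorem 2. In this section $K$ is any body with $R\le n^2$, and $D_t=\|X_t-Y_t\|$.

### 4.1 The coupling

With probability $\min\{a(X_t),a(Y_t)\}$, both walks move, coupled as in Lemma 3. With probability $\nu_t=|a(X_t)-a(Y_t)|$, only the walk with the larger value of $a$ moves. We call this a *solo* move. Otherwise neither moves. By (3),
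$$\nu_t\le\tfrac12m\big(\mu(X_t)+\mu(Y_t)+\sigma^2\big).$$

Run the coupling for the time given by Lemma 1, and then reset the clock. The subsequent path of $X$ is within variation distance $\frac1{10}$ of a stationary path.

Recall that $\lambda=\sqrt{\ln n}$, and put $H=r^2\ln n$ and $L=\lambda H$. Say that a *fault* occurs at time $t$ if $f>2n$ or $\mu>1/\lambda$ at either walk, or if some interval $I$ of times ending at $t$ violates
$$\sum_{i\in I}\nu_i\le20zm\sigma^2|I|+7L/z\qquad\text{for }z=1\text{ or }z=\lambda.\tag{16}$$

For any constant $C_1$, the probability of a fault within $n^{C_1r^2}/m$ steps is at most $\frac1{10}+o(1)$. Indeed, a stationary walk visits a set $E$ within $t$ steps with probability at most $(1+2mt)\pi(E)$. This deals with the conditions on $f$ and $\mu$. For (16), apply Lemma 4 to the $n^{O(r^2)}$ intervals whose endpoints are multiples of $\lceil1/m\rceil$, noting that $e^{-L}=n^{-\lambda r^2}$ and $\lambda\to\infty$.

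It therefore suffices to show that the expected time until a meeting or a fault is $n^{O(r^2)}/m$.

### 4.2 Reducing the distance

Call the walks *close* if $D_t^2\le r^2L$. Suppose that they are not close at time $t$, and that there has been no fault.

By Lemma 3, a joint move increases $D_t^2$ by at most $4\sigma^2$ in expectation. For a solo move from $x$, with the other walk at $y$, (4), (5) and convexity bound the expected increase by
$$\mathbf E\|\xi\|^2+\sigma^2\,\mathbf E\big[(y-x)\cdot\nabla f(x+\xi)\big]\le\mathbf E\|\xi\|^2+\sigma^2\big(f(y)+\mathbf E\|\xi\|\big)\le6r^2.$$

To absorb bursts of solo moves, define $Q_0=0$ and
$$Q_{t+1}=\max\{0,\,Q_t+\nu_t-20m\sigma^2\},\qquad V_t=D_t^2+6r^2(8L-Q_t).$$
By (16) with $z=1$, we have $Q_{t+1}\le7L$, so $V_{t+1}\ge1$. Also $V_t\le49D_t^2\le n^7$, and
$$\mathbf E(V_{t+1}-V_t\mid\mathcal F_t)\le128r^2m\sigma^2.$$
A joint move has probability at least $m/2$. So by Lemma 3, with probability at least $m/20$ we have $D_{t+1}\le D_t-2\sigma$, and then $V_{t+1}-V_t\le-\sigma D_t$.

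For $y>-1$ and $\beta>0$,
$$(1+y)^{-\beta}\ge1-\beta y+\tfrac12\beta^2\min\{y,0\}^2.$$
Taking $y=V_{t+1}/V_t-1$ and $\beta=10^6r^2$, we obtain
$$\mathbf E(V_{t+1}^{-\beta}\mid\mathcal F_t)-V_t^{-\beta}\ge\frac{m\sigma^2}{V_t^{\beta+1}}\Big(\frac{\beta^2}{1960}-128\beta r^2\Big)\ge mn^{-7\beta-8}.$$
Since $V^{-\beta}\le1$, optional stopping shows that, from any history, the expected time until the walks are close or a fault occurs is at most $n^{7\beta+8}/m$.

### 4.3 Coalescence

Suppose the walks are close, and consider the next $\lceil\lambda n/m\rceil$ steps, stopping at a fault. By (16) with $z=\lambda$, the values $\nu_t$ over the steps taken sum to at most $28H$.

Let $\tilde{\mathbf P}$ be the law obtained by conditioning each of these steps, in turn, not to be a solo move. Since $\nu_t\le\frac12$, we have $\prod(1-\nu_t)\ge e^{-56H}$. Thus $\mathbf P\ge e^{-56H}\tilde{\mathbf P}$.

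Under $\tilde{\mathbf P}$, the probability of no fault and fewer than $\lambda n/4$ joint moves is at most $e^{-c\lambda n}$. Concatenate the Brownian motions of Lemma 3 over the joint moves, extending independently if necessary, to obtain a Brownian motion $W$. The variable $2W_{\lambda r^2/4}$ has law $N(0,\lambda r^2)$. It is at most $-r\sqrt L$ with probability at least $e^{-H}$. If this happens and there are at least $\lambda n/4$ joint moves, then the walks meet.

Hence a meeting or a fault occurs with probability at least
$$e^{-56H}\big(e^{-H}-e^{-c\lambda n}\big)\ge n^{-58r^2}.$$

Alternating 4.2 and 4.3, the expected time until a meeting or a fault is $n^{O(r^2)}/m$. By Markov's inequality, one of them occurs within $n^{Cr^2}/m$ steps with probability at least $\frac9{10}$. Subtracting the probability of a fault proves Theorem 2. □

## 5 Conclusions

For $r_0\le r\le n^{1/5}$ and rounding ratio $O(n)$, the worst-case Markovian coupling time of the walk (1) is $n^{\Theta(r^2)}/m$. In this range, no Markovian choice of coupling or metric can extend the argument of [5] to unbounded step lengths while keeping a polynomial bound. The gap from the true mixing time can be very large. With $m=1/e$ and $r=n^{1/5}$, the walk on our body mixes in polynomial time, while every Markovian coupling needs $\exp(\Omega(n^{2/5}\ln n))$ steps.

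Several questions remain. Our body depends on $r$ and is far from isotropic, and we do not know whether isotropic position lowers the exponent. We have not treated $r>n^{1/5}$. Nor have we treated couplings which look ahead while the walks are still far apart. Unrestricted couplings always capture the mixing time [1], so it would be interesting to know how much lookahead is needed at a given step length.

## References

[1] D. Aldous. Random walks on finite groups and rapidly mixing Markov chains. In *Séminaire de Probabilités XVII*, Lecture Notes in Mathematics 986, pages 243–297. Springer, 1983.

[2] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 296:625–635, 1993.

[3] N. Bou-Rabee, S. Cox, and R. Schieven. On couplings for kinetic Langevin diffusions. arXiv:2605.31088, 2026.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

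[5] R. Bubley, M. Dyer, and M. Jerrum. A new approach to polynomial-time generation of random points in convex bodies. Report ECS-LFCS-96-343, University of Edinburgh, 1996.

[6] K. Burdzy and W. S. Kendall. Efficient Markovian couplings: examples and counterexamples. *Annals of Applied Probability*, 10:362–409, 2000.

[7] S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic, and P. Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. arXiv:2012.12810, 2020. (An earlier use, in a lower bound, of rapidly oscillating perturbations of a convex potential such as those of section 3.1.)

[8] M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38:1–17, 1991.

[9] A. Eberle and M. B. Majka. Quantitative contraction rates for Markov chains on general state spaces. *Electronic Journal of Probability*, 24, 2019.

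[10] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 334:821–852, 2006.

[11] V. S. Anil Kumar and H. Ramesh. Coupling vs. conductance for the Jerrum–Sinclair chain. *Random Structures and Algorithms*, 18:1–17, 2001.

[12] T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Annals of Probability*, 14:860–872, 1986.

[13] N. Linial. Locality in distributed graph algorithms. *SIAM Journal on Computing*, 21:193–201, 1992.

[14] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures and Algorithms*, 4:359–412, 1993.

[15] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30:307–358, 2007.

[16] T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158:249–271, 1988.

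[17] J. Milnor and D. Husemoller. *Symmetric Bilinear Forms*. Springer, 1973.

[18] T. P. Papp and C. Sherlock. Scalable couplings for the random walk Metropolis algorithm. arXiv:2211.12585, 2022.
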